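\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{The least effort per unit distance of soft crawlers\\ with strongly anisotropic dry friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much control effort does a soft crawler need to travel a unit distance? We study this question for a chain of masses with actuated viscoelastic links and anisotropic dry friction. Effort is the time integral of the squared actuation forces, each divided by the damping constant of its link, and both waveform and period are free. When the anisotropy is strong enough, we prove that the infimum is exactly four times the total forward friction force, whatever the number of segments, the masses and the stiffnesses. For two identical segments we find the sharp anisotropy threshold. Within that threshold the infimum is attained if and only if the damping ratio is below $\sqrt2$. The optimal gait is then unique: it is the periodic orbit of the crawler with the sign of its damping reversed, and its frequency is strictly below the natural frequency. Finally, for two identical segments with damping ratio below $\sqrt2$ and no backward slip allowed, every speed can be reached at a cost arbitrarily close to, or below, twice the minimum. The factor two is sharp.
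\end{abstract}

\section{Introduction}
\label{sec:intro}
The range of an animal or a robot is set by what it spends to cover a unit distance. A standard measure of this expense is the integral of the squared actuation force, which for an electromagnetic actuator is proportional to the ohmic loss. Shen, Leonard, Bamieh and Arbelaiz \cite{Shen} use this measure to design gaits for a soft two-segment crawler. With a describing function approximation, they find that a sinusoidal force gives the greatest speed at the natural frequency of the body, where the force is in phase with the strain rate. They then pose an Optimal Periodic Control (OPC) problem that rewards displacement and penalizes effort and strain, and they solve it numerically. In that problem crawling is better than standing still only if distance can be bought with little enough effort. This leads to our question: \textit{what is the least effort per unit distance, and which gait achieves it?}

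The closest earlier work that we know treats other costs or other regimes. Hyun and Verriest \cite{Hyun} optimize speed and power per unit distance for a two-piece worm with asymmetric dry friction and a bounded force. Bolotnik, Gubko and Figurina \cite{Bolotnik} determine when two bodies can advance periodically without backward slip, which minimizes the frictional loss per unit distance. Optimal control of soft crawlers is also studied in the quasistatic limit \cite{Colombo}, and with viscous friction and weak actuation \cite{Recho}. Here we keep inertia, viscoelasticity and dry friction, and we obtain global optima without approximation.

We start from a lower bound $\Gamma_0$ on the effort per unit distance. It comes from the completion of squares behind the maximum power transfer theorem and dissipativity theory \cite{Willems}; see \cite{Farahat} for impedance matching in muscle-driven systems. The bound is elementary. The difficulty is to reach it, since equality requires negative damping in every link and yet a bounded motion that never stalls or slips backward. We make three contributions.
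\begin{itemize}
\item For every chain, $\Gamma_0$ is the exact infimum once the friction is sufficiently anisotropic (Theorem~\ref{thm:chain}).
\item For two identical segments, we determine the exact range of anisotropy in which $\Gamma_0$ is the infimum, and all gaits that attain it (Theorem~\ref{thm:two}).
\item For two identical segments with ideal ratchets and damping ratio below $\sqrt2$, the least cost tends to $2\Gamma_0$ as the required speed tends to infinity (Theorem~\ref{thm:speed}).
\end{itemize}

The model is set up in \S\ref{sec:model}. General chains are treated in \S\ref{sec:chain} and two segments in \S\ref{sec:two}. \S\ref{sec:opc} covers high speeds, the consequences for the OPC problem, and an example. We conclude in \S\ref{sec:conclusion}. Two lemmas are proved in the Appendix.

\section{Model of the crawler and its cost}
\label{sec:model}

\subsection{Crawler dynamics}
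The crawler has $N\ge2$ masses $m_i>0$ with velocities $v_i$. Link $j$ joins masses $j$ and $j+1$. It has strain $s_j$, stiffness $k_j>0$, damping constant $b_j>0$ and actuation force $F_j$. Let $M,K,B$ be the diagonal matrices of the $m_i,k_j,b_j$, and let $u=Dv$ be the strain rates, $u_j=v_j-v_{j+1}$. The dynamics are
\begin{equation}
\dot s=u,\qquad M\dot v=D^\top(F-Ks-Bu)-\mu+r.
\label{eq:chain}
\end{equation}
The matrix $D^\top$ is injective, and its range consists of the vectors whose entries sum to zero.

Mass $i$ meets a friction force $\mu_i>0$ when it slides forward and $\mu_i/\Delta$ when it slides backward, where $0<\Delta<1$. With $\bar r_i:=(1+1/\Delta)\mu_i$, the \textit{reaction} $r$ therefore satisfies
\begin{equation}
r_i\in\begin{cases}\{0\},&v_i>0,\\ [0,\bar r_i],&v_i=0,\\ \{\bar r_i\},&v_i<0.\end{cases}
\label{eq:friction}
\end{equation}
This is the piecewise constant law of \cite{Shen}, completed at $v_i=0$ to allow sticking. We do not treat the smoothed law also used there. We write $\Delta=0$ for the ideal \textit{ratchet}: $v_i\ge0$, $r_i\ge0$, $r_iv_i=0$. A ratchet motion also satisfies \eqref{eq:friction} if and only if $r_i\le\bar r_i$ for all $i$. We then call it \textit{admissible} for $\Delta$.

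\subsection{Gaits and their cost}
A \textit{gait} is a solution with $v$ absolutely continuous, $F$ locally square integrable, $(s,v,F)$ periodic with some period $T$, and stride $X:=\int_0^Tv_i\,dt>0$. The stride does not depend on $i$, because $s$ is periodic. The \textit{speed} of the gait is $V:=X/T$ and its \textit{cost} is
\begin{equation}
\Gamma:=\frac1X\int_0^T\sum_j\frac{F_j^2}{b_j}\,dt .
\end{equation}
When the links have equal damping, $\Gamma$ is a constant multiple of the usual quadratic effort per unit distance. Below, $C$ denotes constants that depend only on the parameters of the crawler.

\subsection{Non-dimensional dynamics of two identical segments}
The crawler of \cite{Shen} has $N=2$, equal masses $m$ and equal forward frictions $\mu$. We measure force in units of $\mu$, length in units of $\mu/k$, and time in units of $1/\omega_n$, where $\omega_n=\sqrt{2k/m}$ is the natural frequency. With the damping ratio $\zeta=b/\sqrt{2km}$,
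\begin{equation}
\begin{gathered}
2v_1'=g-1+r_1,\qquad 2v_2'=-g-1+r_2,\\
g:=F-s-2\zeta u .
\end{gathered}
\label{eq:two}
\end{equation}
This is \eqref{eq:chain} with $m_i=2$, $k=1$, $b=2\zeta$, $\mu_i=1$ and $\bar r_i=\bar r:=1+1/\Delta$. In terms of $u=v_1-v_2$ and $w:=v_1+v_2$,
\begin{equation}
u'=g+\tfrac12(r_1-r_2),\qquad w'=-1+\tfrac12(r_1+r_2).
\label{eq:uw}
\end{equation}
Exchanging the two masses reverses the signs of $s,u,F,g$ and preserves the equations.

\section{Impedance Matching is Optimal}
\label{sec:chain}

\subsection{The lower bound}
Let $H:=\frac12v^\top Mv+\frac12s^\top Ks$ be the energy, and set
\begin{equation}
\Gamma_0:=4\sum_i\mu_i .
\end{equation}

\begin{prop}[Lower bound]
\label{prop:bound}
Every gait has $\Gamma\ge\Gamma_0$. Equality holds if and only if $v\ge0$ and $F=2Bu$ almost everywhere.
\end{prop}
\begin{proof}
By \eqref{eq:chain}, $\dot H=F\cdot u-u^\top Bu-\mu\cdot v+r\cdot v$. Hence
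\begin{equation}
\sum_j\frac{F_j^2}{b_j}=\sum_j\frac{(F_j-2b_ju_j)^2}{b_j}+4(\dot H+\mu\cdot v-r\cdot v).
\label{eq:square}
\end{equation}
The term $-r\cdot v$ is nonnegative, and it vanishes exactly when $v\ge0$. Integrate over a period.
\end{proof}

We call a ratchet motion with $F=2Bu$ \textit{matched}. It is a free motion of the crawler with $B$ replaced by $-B$.

\subsection{Sharpness for every chain}

\begin{thm}[Least effort per unit distance]
\label{thm:chain}
For every $N\ge2$ and every choice of $M,K,B,\mu$, there is $\Delta_0>0$ such that $\inf\Gamma=\Gamma_0$ whenever $0\le\Delta\le\Delta_0$.
\end{thm}

The proof finds an almost matched motion on the boundary between stalling and running away. This is a shooting argument, in the spirit of the edge states of shear flows \cite{Skufca}. We use the following standard result \cite[Ch.~III]{Brezis}. If $\mathcal A$ is maximal monotone and $G$ is globally Lipschitz, then $\dot z+\mathcal Az\ni G(z)$, with $z(0)$ in the domain of $\mathcal A$, has a unique solution on $[0,\infty)$. The solution is locally Lipschitz and depends continuously on $z(0)$. This applies to the ratchet under any globally Lipschitz feedback: take $z=(s,v)$, and let $\mathcal A$ be the normal cone of $\{v\ge0\}$ in the inner product defined by $H$.

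We also need to close a long motion into a gait.

\begin{lem}[Steering]
\label{lem:steer}
Suppose $\Delta\mu_i<\sum_{j\ne i}\mu_j$ for all $i$. Any state $(s,v)$ with $v\ge0$ can be steered to any state $(s_0,0)$. The time, distance and effort needed are bounded in terms of $|s|+|v|+|s_0|$.
\end{lem}
\begin{proof}
A Lipschitz path $v(t)\ge0$ is produced by a bounded force as soon as \eqref{eq:friction} allows reactions with $\sum r_i=\sum\mu_i+\sum m_i\dot v_i$. First let $v$ decrease linearly to zero in the time $\sum m_iv_i/\sum\mu_i$, with $r=0$. Then advance the masses one at a time, from rest to rest, by distances that produce the strain $s_0$. By hypothesis, the other masses can supply the reaction if the acceleration is small.
\end{proof}

\textit{Proof of Theorem~\ref{thm:chain}.}
Fix a Lipschitz function $\chi$ with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For $0<\varepsilon\le1$, drive the ratchet with
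\begin{equation}
F=2\chi(|v|/\varepsilon)Bu,\qquad z(0)=(s_0,0).
\label{eq:cutoff}
\end{equation}
Since $\dot v_i=0$ almost everywhere on $\{v_i=0\}$, we have
\begin{equation}
|r|\le C(1+|z|),\quad \dot H=(2\chi-1)u^\top Bu-\mu\cdot v .
\label{eq:apriori}
\end{equation}
The constants $C$ in this proof do not depend on $\varepsilon$ or $s_0$.

\textit{A large state has a large internal motion.} We claim that
\begin{equation}
|z(t)|\le C(1+|s(t)|+|u(t)|),\qquad t\ge0 .
\label{eq:cone}
\end{equation}
Let $t_0\le t$ be the last time at which $\min_iv_i\le2$. The claim is clear at $t_0$. On $(t_0,t)$ we have $r=0$ and $\chi=1$, so the center of mass velocity $\bar v\ge0$ decreases. Define $s^\circ$ by $D^\top Ks^\circ=(\sum\mu_i/\sum m_i)M\mathbf 1-\mu$, and let $H^\circ:=H(s-s^\circ,v-\bar v\mathbf 1)$. Then $\dot H^\circ=u^\top Bu\ge0$ on $(t_0,t)$. Moreover $1+\sqrt{H^\circ}$ is comparable to $1+|s|+|u|$. Thus
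\[
\bar v(t)\le\bar v(t_0)\le C\big(1+\sqrt{H^\circ(t_0)}\big)\le C\big(1+\sqrt{H^\circ(t)}\big),
\]
which gives \eqref{eq:cone}.

\textit{Large motions run away.} There is $R$, independent of $\varepsilon$ and $s_0$, such that
\begin{equation}
H(t)\ge R\ \Longrightarrow\ H(t+1)\ge H(t)+1 .
\label{eq:runaway}
\end{equation}
Otherwise there are motions $z_n$ and times $t_n$ with $h_n^2:=H_n(t_n)\to\infty$ and $H_n(t_n+1)<h_n^2+1$. By \eqref{eq:apriori}, the functions $z_n(t_n+\cdot)/h_n$ are uniformly bounded and uniformly Lipschitz on $[0,1]$. Along a subsequence they converge uniformly to some $(\tilde s,\tilde v)$, and the rescaled reactions converge weakly to some $\tilde r\ge0$.

Since $\dot H\ge u^\top Bu-C(1+|z|)$, the integral of $|u_n|^2$ over $[t_n,t_n+1]$ is $O(h_n)$. It follows that $D\tilde v=0$ and, by \eqref{eq:apriori}, that $H(\tilde s,\tilde v)\equiv1$. So $\tilde s$ is constant and $\tilde v$ is a constant multiple of $\mathbf 1$. The limit of \eqref{eq:chain} is then $D^\top K\tilde s=\tilde r$. The entries on the left sum to zero, so $\tilde r=0$ and $\tilde s=0$. Now \eqref{eq:cone} gives $\tilde v=0$, which contradicts $H(\tilde s,\tilde v)=1$.

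\textit{Stalling is an open condition.} Let $\mathcal U$ be the set of $s_0$ for which $\int_0^\infty|v|\,dt<\infty$. It contains $0$. Let $s_0\in\mathcal U$. Then $s$ has a limit $s_e$, and $H$ is bounded because $\dot H\le C|v|\sqrt H$. So $v$ is Lipschitz and integrable, and $v\to0$. Integrating \eqref{eq:chain} over $[t,t+1]$ and letting $t\to\infty$ gives $\mu+D^\top Ks_e\ge0$. Where $|v|\le\varepsilon$, the function $H_e:=H(s-s_e,v)$ therefore satisfies
\[
\dot H_e=-u^\top Bu-(\mu+D^\top Ks_e)\cdot v\le0 .
\]
Hence the set $\{H_e<\frac12\varepsilon^2\min_i m_i\}$ is forward invariant. Inside it $\dot H\le-\mu\cdot v$, so every motion that enters it has $\int|v|<\infty$. The motion from $s_0$ enters this relatively open set, and so do nearby motions. Thus $\mathcal U$ is open.

\textit{A motion in between.} Let $\mathcal G$ be the set of $s_0$ for which $H>R$ at some time. It is open and nonempty, and it is disjoint from $\mathcal U$ by \eqref{eq:runaway}. Since $\mathbb R^{N-1}$ is connected, some $s_0$ lies in neither set. Its motion has $H\le R$ for all time and $\int_0^\infty|v|=\infty$. By \eqref{eq:apriori} its reactions are bounded independently of $\varepsilon$. So there is $\Delta_0>0$, independent of $\varepsilon$, such that for $\Delta\le\Delta_0$ the motion is admissible and Lemma~\ref{lem:steer} applies.

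As $s$ is bounded and $v\ge0$, each mass travels $X(t)+O(1)$ up to time $t$, where $X(t)\to\infty$. By \eqref{eq:cutoff}, $|F-2Bu|^2\le C\varepsilon\sum v_i$. By \eqref{eq:square}, the effort up to time $t$ is at most $(\Gamma_0+C\varepsilon)X(t)+O(1)$. Stop at a large time $t$ and steer back to $(s_0,0)$. This gives gaits of cost at most $\Gamma_0+C\varepsilon+o(1)$, and $\varepsilon$ is arbitrary. \hfill$\blacksquare$

Two features of the result deserve comment.
\begin{itemize}
\item Masses and stiffnesses affect the best gaits and the anisotropy that they need. They do not affect the least cost.
\item Over a period of a matched gait, half of the actuator work goes to the dampers and half goes to the ground. This is the usual signature of a load matched to its source.
\end{itemize}

\section{The Cheapest Gait is Below Resonance}
\label{sec:two}
From now on the crawler is \eqref{eq:two}. With the mismatch $e:=F-4\zeta u$ and $H=v_1^2+v_2^2+s^2/2$, identity \eqref{eq:square} and the cost become
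\begin{equation}
F^2=e^2+8\zeta(H'+w-r\cdot v),\quad
\frac{\Gamma}{\Gamma_0}=\frac{\int_0^TF^2}{8\zeta\int_0^Tw}.
\label{eq:square2}
\end{equation}

\begin{thm}[Sharp threshold and optimal gait]
\label{thm:two}
Consider two identical segments with $\zeta>0$ and $0\le\Delta<1$. There is $\Delta_*(\zeta)\in(0,1)$, defined in \eqref{eq:threshold}, such that
\[
\inf\Gamma=\Gamma_0\iff\Delta\le\Delta_*(\zeta).
\]
(a) If $\zeta<\sqrt2$ and $\Delta\le\Delta_*$, exactly one gait has cost $\Gamma_0$, up to time shifts. It does not depend on $\Delta$, and its fundamental frequency satisfies $\omega_*<1$. As $\zeta\uparrow\sqrt2$, $\omega_*\to0$. As $\zeta\downarrow0$, $\omega_*\to1$ and $\Delta_*\sim\sqrt{\zeta/(4\pi)}$.

(b) If $\zeta\ge\sqrt2$, no gait has cost $\Gamma_0$. With $\lambda_\pm:=\frac12(\zeta\pm\sqrt{\zeta^2-2})$,
\begin{equation}
1/\Delta_*=1+2\,(\lambda_-/\lambda_+)^{\zeta/\sqrt{\zeta^2-2}},
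\label{eq:over}
\end{equation}
where the power is read as $\exp(-2)$ at $\zeta=\sqrt2$.
\end{thm}

\subsection{Matched motions}
A matched motion has $g=2\zeta u-s$. Since forward solutions are unique, we can find them by joining three kinds of phases.

\textit{Rest.} Here $v=0$ and $|s|\le1$. A motion at rest stays at rest.

\textit{Stance.} One mass is anchored and the other advances. We always label the masses so that $v_2=0<v_1=u$. Then
\begin{equation}
\begin{gathered}
2u''-2\zeta u'+u=0,\qquad g=1+2u',\\
s=2\zeta u-2u'-1,\qquad r_2=1+g .
\end{gathered}
\label{eq:stance}
\end{equation}
The stance lasts while $u>0$ and $u'>-1$. It ends either at rest, or in a \textit{lift-off} with $u'=-1$ at some speed $u=a>0$. A matched motion is admissible exactly when $\Delta g\le1$ during its stances.

\textit{Glide.} Both masses advance, and
\begin{equation}
u''-2\zeta u'+u=0,\qquad g=u',\qquad w'=-1 .
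\label{eq:glide}
\end{equation}
After a lift-off at time $0$ we have $u(0)=w(0)=a$, $u'(0)=-1$ and $u''(0)<0$. A glide follows, and it lasts until the first time $\tau>0$ with $|u|=w$.

\begin{lem}[Return map]
\label{lem:return}
The glide after a lift-off at speed $a$ lasts a time $\tau\le\pi$. It is followed by a stance on the other mass, which starts with $u=c:=a-\tau>0$ and $u'>2\zeta c$. These data are continuous in $a$.

(a) If $\zeta<\sqrt2$, let $P(a)\ge0$ be the value of $u$ at the end of this stance. Then $P$ is continuous and vanishes for small $a$. The ratio $P(a)/a$ is nondecreasing, is strictly increasing where it is positive, and exceeds $1$ for large $a$.

(b) If $\zeta\ge\sqrt2$, this stance never ends and $u\to\infty$.
\end{lem}

The proof is in Appendix~\ref{app:return}. For $\zeta<\sqrt2$ the lemma gives a unique positive fixed point $a_*$ of $P$. It defines a periodic matched motion with two glides and two stances per period, which we call the \textit{matched gait}.

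Let $\phi$ solve the differential equation in \eqref{eq:stance} with $\phi(0)=0$ and $\phi'(0)=1$. For $\zeta\ge\sqrt2$, the function $u=-\phi$ is positive on $t<0$. It has $u'>-1$ there, since $u''<0$ wherever $u'\le0<u$. So it is a stance of infinite duration, during which $s$ goes from $-1$ to $1$. We call it the \textit{full stroke}.

Let $g_*$ be the supremum of $g$ over a stance of the matched gait if $\zeta<\sqrt2$, and over the full stroke otherwise. In both cases $g_*>1$. We define
\begin{equation}
\Delta_*(\zeta):=1/g_* .
\label{eq:threshold}
\end{equation}

\begin{lem}[Bounded matched motions]
\label{lem:complete}
Consider a bounded, nonconstant matched motion defined for all $t\in\mathbb R$.

(a) If $\zeta<\sqrt2$, it has infinitely many lift-offs as $t\to-\infty$, and their speeds converge to $a_*$.

(b) If $\zeta\ge\sqrt2$, then after a time shift it is the stance $u=-\rho\phi$ on $t<0$, for some $0<\rho\le1$, followed by rest at $s=2\rho-1$.
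\end{lem}
\begin{proof}
If $v_2=0$ and $g<-1$ at some time, then $v_2'>0$ near that time, so $v_2<0$ just before it. This is impossible. By this and the symmetric statement for $v_1$, whenever a velocity vanishes the motion is at rest, in a stance or at a lift-off. The motion is not at rest on some half-line $(-\infty,t_1)$. Since $w$ is bounded and $w'=-1$ in glides, a velocity vanishes at a sequence of times tending to $-\infty$.

(a) Solutions of \eqref{eq:stance} oscillate, so stances have bounded duration. Hence there are lift-offs at arbitrarily negative times. Their speeds, listed backward, satisfy $P(a_{k+1})=a_k>0$. By Lemma~\ref{lem:return}, $a_{k+1}$ lies between $a_k$ and $a_*$. So $a_k$ converges to a positive fixed point, which is $a_*$.

(b) By Lemma~\ref{lem:return} there is no lift-off. The motion is therefore a single stance that starts at $-\infty$. Nonzero solutions of \eqref{eq:stance} are unbounded in forward time, so this stance ends at rest, with $u'=-\rho\in[-1,0)$.
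\end{proof}

The last ingredient is proved in Appendix~\ref{app:compact}.

\begin{lem}[Limits of nearly optimal gaits]
\label{lem:compact}
Let $0<\Delta<1$ and suppose that $\inf\Gamma=\Gamma_0$. Then there is a bounded, nonconstant, admissible matched motion on $\mathbb R$ that is never at rest with $|s|<1$.
\end{lem}

\subsection{Proof of Theorem~\ref{thm:two}}

\textit{Necessity of the threshold.} Suppose $\Delta>0$ and $\inf\Gamma=\Gamma_0$, and apply Lemma~\ref{lem:complete} to the motion of Lemma~\ref{lem:compact}. If $\zeta<\sqrt2$, its stances converge in backward time to the stance of the matched gait. If $\zeta\ge\sqrt2$, then $\rho=1$ and it contains the full stroke. In both cases admissibility gives $\Delta g_*\le1$.

\textit{Attainment.} By Proposition~\ref{prop:bound}, the gaits of cost $\Gamma_0$ are the nonconstant, periodic, admissible matched motions. By Lemma~\ref{lem:complete} there are none for $\zeta\ge\sqrt2$. For $\zeta<\sqrt2$, the lift-off speeds of such a motion form a periodic sequence that converges to $a_*$, so the motion is the matched gait. That gait is admissible if and only if $\Delta\le\Delta_*$.

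\textit{Sufficiency for $\zeta\ge\sqrt2$.} Let $\Delta\le\Delta_*$. Restrict the full stroke $u$ to $[-L,0]$, and multiply it by a translate of a fixed smooth cutoff that rises from $0$ to $1$ on $[-L,-L+1]$. The distance covered, $d_L$, differs from $2$ by an amount exponentially small in $L$. Let the masses take turns performing this stroke, with $s$ moving between $-d_L/2$ and $d_L/2$. For large $L$ the reaction $2+2u'$ stays in $[0,1+g_*]$, so this is a gait. Its mismatch $e=2u'+1+s-2\zeta u$ is exponentially small in $L$, uniformly in time. By \eqref{eq:square2}, $\Gamma\to\Gamma_0$.

For \eqref{eq:over}, note that $\phi=(\exp(\lambda_+t)-\exp(\lambda_-t))/(\lambda_+-\lambda_-)$ when $\zeta>\sqrt2$. The maximum of $-\phi'$ occurs where $\exp((\lambda_+-\lambda_-)t)=(\lambda_-/\lambda_+)^2$, and it equals $(\lambda_-/\lambda_+)\exp(\lambda_-t)$. This is the power in \eqref{eq:over}. When $\zeta=\sqrt2$ we have $\phi=t\exp(t/\sqrt2)$, and the maximum is $\exp(-2)$.

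\textit{The frequency.} On the matched gait, multiply the equations \eqref{eq:two} by $v_1'$ and $v_2'$, add them, and integrate over a period. Since $r_iv_i'=0$ almost everywhere,
\[
\int(u'^2+w'^2)=\int(2\zeta u-s)u'=\int u^2 .
\]
The mean of $u$ is zero, so $\int u'^2\ge\omega_*^2\int u^2$ by Wirtinger's inequality. As $w'=-1$ in glides, $\omega_*<1$.

In a stance, $q:=u'/u$ satisfies
\begin{equation}
q'=-(q-\zeta/2)^2-(2-\zeta^2)/4 .
\label{eq:riccati}
\end{equation}
On the matched gait $q$ falls from above $2\zeta$ to below $0$. The time this takes tends to infinity as $\zeta\uparrow\sqrt2$, so $\omega_*\to0$.

\textit{Light damping.} Let $\zeta\downarrow0$ and write $a=a_*$. The energy balance gives $2\zeta\int u^2=\int w\ge\int|u|$, so $\max|u|\ge1/(2\zeta)$. In a glide, $|u|\le a$. In a stance, $2u'^2+u^2$ has derivative $4\zeta u'^2$ and final value $2+a^2$. Hence $a\to\infty$.

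During a stance $u$ rises from $c\ge a-\pi$ and then falls to $a$. It follows that $u=a+O(1)$, $u'^2=O(a)$ and $u''\sim-a/2$ there. So the stance lasts a time $O(a^{-1/2})$, and $g_*$ is the value of $g$ at its start. In the glide, $u/a\to\cos t$ uniformly and $u(\tau)/a\to-1$. Thus $\tau\to\pi$ and $\omega_*\to1$. The energy balance now gives $\zeta a\to1$. Finally, comparing $2u'^2+u^2$ at the two ends of the stance gives
\[
\tfrac12(g_*-1)^2=a^2-c^2+O(1)\sim2\pi a .
\]
Therefore $g_*\sim\sqrt{4\pi/\zeta}$. \hfill$\blacksquare$

We compare this with the describing function analysis of \cite{Shen}.
\begin{itemize}
\item In that analysis two conditions coincide: the frequency is $1$, and the force is in phase with the strain rate. The gait of Theorem~\ref{thm:two}(a) separates them. Its force is exactly proportional to the strain rate, so the actuator power $4\zeta u^2$ is never negative, but its frequency is below $1$.
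\item In our units, the speed predicted in \cite{Shen} for a resonant force of amplitude $F_0$ is $(F_0-2\theta^{-1}\sin\theta)\cos\theta/(4\zeta)$, where $\theta=\pi\Delta/(1+\Delta)$. Minimizing over $F_0$ predicts the cost $\Gamma_0\,\theta^{-1}\tan\theta$. This exceeds $\Gamma_0$ for every $\Delta>0$, whereas the true least cost is constant on $[0,\Delta_*]$.
\end{itemize}

\section{Optimal Periodic Control: The Price of Speed}
\label{sec:opc}

\subsection{Fast gaits cost twice as much}
The formula just quoted predicts a cost that grows linearly with speed, even for an ideal ratchet. We show that the least cost stays bounded. The gaits that we use alternate bursts with coasting, a strategy known from swimming \cite{Weihs} and from sliding locomotion \cite{Alben}. Let $\Gamma_{\min}(V)$ be the infimum of $\Gamma$ over gaits of speed at least $V$. It is nondecreasing in $V$.

\begin{thm}[The factor two]
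\label{thm:speed}
For two identical segments with $\Delta=0$ and $0<\zeta<\sqrt2$,
\[
\lim_{V\to\infty}\Gamma_{\min}(V)=2\Gamma_0 .
\]
In particular, $\Gamma_0\le\Gamma_{\min}(V)\le2\Gamma_0$ for all $V$.
\end{thm}
\begin{proof}
Write $A:=(u^2+s^2)^{1/2}$.

\textit{Upper bound.} Start a matched motion from $v=0$ with $s$ large and negative. Its first stance is a large multiple of $\phi$, so its first lift-off speed exceeds $a_*$. By Lemma~\ref{lem:return}, the lift-off speeds $a_k$ tend to infinity, and $w\ge a_k-\pi$ from the $k$th lift-off to the next. So $w(t)\to\infty$. By \eqref{eq:stance} and Lemma~\ref{lem:return}, $s$ changes sign in every stance. Stop at such a zero of $s$, at a large time $T_0$, where $u=w=:W$ and $H=W^2$. With $S:=\int_0^{T_0}w$, the effort so far is $\int F^2=8\zeta(W^2+S)+O(1)$.

Now set $F=0$ and restart the clock. Consider the solution of $s''+2\zeta s'+s=0$, $w=W-t$. The function $A/W$ does not depend on $W$. It is strictly decreasing, has initial slope $-2\zeta$, and decays exponentially. Hence $A\le W\exp(-\kappa t)$ for some $\kappa>0$. For large $W$, convexity gives $|u|<w$ on $(0,W-1]$. So both masses advance, and this solution is the actual motion. At $t=W-1$ the state is bounded, and we return to the initial state by Lemma~\ref{lem:steer}. The resulting gait has
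\[
\frac\Gamma{\Gamma_0}=\frac{S+W^2+O(1)}{S+W^2/2+O(1)}\le2+o(1).
\]
Its period is $T_0+W+O(1)$. Since $S/T_0\to\infty$ and $W\to\infty$, its speed tends to infinity.

\textit{An estimate for all gaits.} The energy balance gives $2\zeta\int u^2\le\int Fu$, so $\int u^2\le C\int F^2$. Almost everywhere, $|r_1-r_2|\le1+|g|$. Indeed, if exactly one velocity vanishes, the only reaction is $1\pm g$. If both vanish, then $r_1=1-g\ge0$ and $r_2=1+g\ge0$. Multiplying the first equation of \eqref{eq:uw} by $s$ and integrating over a period gives
\[
\int s^2\le\int u^2+\int|sF|+\frac12\int|s|\,(1+|F|+2\zeta|u|+|s|).
\]
Therefore $\int A^2\le C(T+\int F^2)$.

\textit{Lower bound.} Take gaits with $V\to\infty$ and bounded cost. Then $T=o(\int w)$ and $\int A^2=O(\int w)$. Fix $0<\delta<1$. Consider a maximal interval on which both masses advance. It is bounded, since $w'=-1$ on it. If $w=w_0$ at its start, then $A\ge|u|=w_0$ there, and the integral of $w$ over the interval is at most $w_0^2/2$. On the interval,
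\[
e^2=F^2-4\zeta(A^2)'\ge-4\zeta(A^2)' .
\]
If $A\le\delta w_0$ somewhere in the interval, the integrals over it satisfy
\[
\int e^2\ge4\zeta(1-\delta^2)w_0^2\ge8\zeta(1-\delta^2)\int w .
\]
Outside the intervals of this kind we have $w\le A/\delta$. Those remaining times contribute at most $\delta^{-1}(T\int A^2)^{1/2}=o(\int w)$ to $\int w$. By \eqref{eq:square2}, $\Gamma/\Gamma_0\ge2-\delta^2-o(1)$. Let $\delta\to0$.
\end{proof}

\subsection{When crawling pays}
The OPC objective of \cite{Shen} has an effort weight $\alpha$ and a strain weight $\beta$. Let $\pi_{\mathsf f}$ and $\pi_\sigma$ be the dimensionless actuation and friction scales used there. Let $\pi_\mu:=\Delta\pi_\sigma$ be the forward friction, which we keep fixed and positive when $\Delta=0$. Lengths in \cite{Shen} are $2\pi_\mu$ times ours, and the input there is $\pi_\mu F/\pi_{\mathsf f}$. On a gait the objective is therefore
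\begin{equation}
\begin{gathered}
\mathcal J=4\pi_\mu V\Big(1-\frac{\alpha}{\alpha_c}\frac{\Gamma}{\Gamma_0}\Big)-\frac{4\beta\pi_\mu^2}{T}\int_0^Ts^2,\\
\alpha_c:=\frac{\pi_{\mathsf f}^2}{4\zeta\pi_\mu}.
\end{gathered}
\label{eq:J}
\end{equation}
Let $\mathcal J_*$ be the supremum of the objective over all periodic motions of \eqref{eq:two}, of any period. Standing still gives $0$, and motions with $X\le0$ do no better.

\begin{cor}[Critical effort weights]
(a) If $\alpha\ge\alpha_c$ and $\beta\ge0$, then $\mathcal J_*=0$.

(b) Let $\beta=0$. Then $\mathcal J_*>0$ for every $\alpha<\alpha_c$ if and only if $\Delta\le\Delta_*(\zeta)$.

(c) Let $\beta=0$, $\Delta=0$ and $\zeta<\sqrt2$. Then $\mathcal J_*$ is finite for $\alpha>\alpha_c/2$ and infinite for $\alpha<\alpha_c/2$.
\end{cor}
\begin{proof}
Insert Proposition~\ref{prop:bound}, Theorem~\ref{thm:two} and Theorem~\ref{thm:speed}, respectively, into \eqref{eq:J}. In (c), if $\alpha>\alpha_c/2$, the bracket is negative for all sufficiently fast gaits. If $\alpha<\alpha_c/2$, it is bounded below by a positive constant along gaits of unbounded speed.
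\end{proof}

\subsection{An example}
Take the damping ratio $\zeta=0.2236$ used in \cite{Shen}. Solving $P(a)=a$ numerically from the explicit solutions of \eqref{eq:stance} and \eqref{eq:glide} gives $a_*\approx2.74$. Each glide lasts about $1.38$ and each stance about $2.31$, and
\[
\omega_*\approx0.85,\qquad V\approx1.19,\qquad \Delta_*\approx0.23 .
\]
These values are illustrative and are not used in any proof. They indicate that a ratio of backward to forward friction of about $4.4$ already allows the cost $\Gamma_0$. A horizon of $2\pi$, as in the case study of \cite{Shen}, admits only integer frequencies and so excludes this gait.

The fixed point $a_*$ is repelling, so the matched gait is unstable under the feedback $F=4\zeta u$. It is Lyapunov stable when the same force is applied in open loop. Indeed, friction is monotone, so the energy of the difference of two solutions with the same input cannot increase, as in \cite{Gidoni}.

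\section{Conclusion}
\label{sec:conclusion}
With sufficiently anisotropic dry friction, the least damping-weighted effort per unit distance of a viscoelastic crawler is four times its total forward friction. For two identical segments we found the exact anisotropy that this requires. For $\zeta<\sqrt2$ we identified the unique gait that attains it, which runs below resonance, and we showed that with ideal ratchets the least cost doubles in the limit of high speed. We have not determined the least cost when $\Delta>\Delta_*$, the sharp threshold for longer chains, or the critical effort weight when $\beta>0$.

\appendix

\subsection{The return map: proof of Lemma~\ref{lem:return}}
\label{app:return}

\textit{The glide.} By \eqref{eq:glide}, $(u^2+u'^2)'=4\zeta u'^2$. On $(0,\tau]$ we have $|u|\le a-t<a$, so $u'^2\ge1+a^2-u^2>1$. Thus $u'<-1$ and $u(\tau)<a-\tau$. It follows that $u(\tau)=-c$ with $c=a-\tau>0$, so the other mass stops. Let $\gamma:=-u'(\tau)$. After relabeling, $g=\gamma$ and the stance starts at $(u,u')=(c,(\gamma-1)/2)$.

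Set $\epsilon:=1/a$ and $\xi:=u/a$, and regard $Y:=-u'/a$ as a function of $\xi$ during the glide. Then
\[
\frac{dY}{d\xi}=-2\zeta-\frac{\xi}{Y},\qquad Y(1)=\epsilon .
\]
The quantity $Y^2+\xi^2$ strictly increases as $\xi$ decreases. So $Y$ extends to $[-1,1]$, and
\begin{equation}
\begin{aligned}
Y(\xi)^2&>\epsilon^2+1-\xi^2&&(-1\le\xi<1),\\
Y(-\xi)&>Y(\xi)&&(0<\xi\le1).
\end{aligned}
\label{eq:Y}
\end{equation}
With $\hat c:=c/a$, this gives $\tau=\int_{-\hat c}^1d\xi/Y\le\pi$ and $\int_0^\tau u\,dt=a\int_{-\hat c}^1\xi\,d\xi/Y>0$. Integrating \eqref{eq:glide},
\[
\gamma-1=2\zeta(a+c)+\int_0^\tau u\,dt>4\zeta c .
\]
So the stance starts with $q=u'/u>2\zeta$. If $\zeta\ge\sqrt2$, then \eqref{eq:riccati} keeps $q$ above its equilibrium $\lambda_+\in(0,2\zeta)$. This proves (b).

\textit{Dependence on $a$.} The variational equation gives
\[
\partial_\epsilon Y(\xi)=\exp\Big(-\int_\xi^1\frac{\eta\,d\eta}{Y(\eta)^2}\Big).
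\]
By \eqref{eq:Y} this lies in $(0,1)$ for $-1\le\xi<1$. Since also $Y>\epsilon$, the function $Y-\epsilon$ is strictly decreasing in $\epsilon$ and $\epsilon/Y$ is strictly increasing in $\epsilon$. The relation $c=a-\tau$ reads
\[
\hat c+\int_{-\hat c}^1\frac{\epsilon}{Y}\,d\xi=1 .
\]
The left side is strictly increasing in both $\hat c$ and $\epsilon$. So $\hat c$ is continuous and strictly decreasing in $\epsilon$, and $\tau,c,\gamma$ are continuous in $a$.

\textit{The stance.} Let $\zeta<\sqrt2$. Each point $(u,y)$ of the open positive quadrant lies on the first arch of $\Lambda(\phi,\phi')$ for a unique $\Lambda=\Lambda(u,y)>0$. The function $\Lambda$ is homogeneous of degree one. Its level curves solve
\begin{equation}
\frac{dy}{du}=\zeta-\frac{u}{2y},\qquad y(0)=\Lambda,
\label{eq:level}
\end{equation}
so $\partial_y\Lambda>0$. Put $Z_\epsilon(\xi):=(Y(-\xi)-\epsilon)/2$ for $0<\xi\le1$. Then $0<Z_\epsilon(\xi)<Y(-\xi)$, and
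\[
\frac{dZ_\epsilon}{d\xi}=\zeta-\frac{\xi}{2Y(-\xi)}>\zeta-\frac{\xi}{2Z_\epsilon(\xi)} .
\]
Comparison with \eqref{eq:level} shows that $\Lambda(\xi,Z_\epsilon(\xi))$ is strictly increasing in $\xi$. It is strictly decreasing in $\epsilon$, because $Z_\epsilon$ is. The stance after a lift-off at speed $a$ has the label $\Lambda_a=a\Lambda(\hat c,Z_\epsilon(\hat c))$. Hence $\Lambda_a/a$ is continuous and strictly increasing in $a$.

On the descending part of the first arch of $\phi$ we have $\phi''<0$. There $\phi=\psi(-\phi')$ for a continuous, strictly decreasing function $\psi$, which goes from $\psi(0)>0$ down to $0$. Extend $\psi$ by zero. The stance ends when $u'=-1$ or $u=0$, so
\[
\frac{P(a)}a=\frac{\Lambda_a}{a}\,\psi(1/\Lambda_a).
\]
This gives the continuity and the monotonicity in (a). As $a\to0$ we have $\Lambda_a\to0$, so $P(a)=0$ for small $a$. As $a\to\infty$ we have $\hat c\to1$, while $Z_\epsilon(\hat c)>2\zeta\hat c$. Thus $\lim P(a)/a\ge\Lambda(1,2\zeta)\psi(0)$. The right side is the maximum of $u$ on the arch through $(u,u')=(1,2\zeta)$, which exceeds $1$. \hfill$\blacksquare$

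\subsection{Compactness: proof of Lemma~\ref{lem:compact}}
\label{app:compact}

Take a sequence of gaits, indexed by $n$, with $\Gamma\to\Gamma_0$. We omit the index where possible, and write $x^\pm=\max(\pm x,0)$. By \eqref{eq:square2}, the integrals over a period satisfy $\int(e^2+v_1^-+v_2^-)=o(\int w)$.

\textit{Large states are rare.} By \eqref{eq:uw},
\[
s''-2\zeta s'+s=e+\tfrac12(r_1-r_2).
\]
The characteristic roots on the left have positive real parts. So periodic solutions are convolutions with a Green's function that is integrable, as is its derivative. Let $p$ be the periodic solution of $p''-2\zeta p'+p=e$. Since $0\le r_i\le\bar r$, there is $R>0$, independent of $n$, with
\[
\int(p^2+p'^2+p''^2)\le C\int e^2,\quad |s-p|+|u-p'|\le\frac R2 .
\]
Where $w>0$ and $r\ne0$ we have $|u|\ge w$. Multiply the second equation of \eqref{eq:uw} by $(w-R)^+$ and integrate over a period. This gives
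\[
\int(w-R)^+\le\bar r\int(|u|-R)^+\le C\int p'^2 .
\]
Define
\[
h:=e^2+v_1^-+v_2^-+p^2+p'^2+p''^2+(w-R)^+ .
\]
Then the ratio $\delta_n:=\int h/\int w$ tends to zero.

\textit{Long good intervals.} Choose $L_n\to\infty$ with $L_n\delta_n\to0$. Cut $[0,\infty)$ at the first times at which $\int_0^tw$ reaches the multiples of $3L_n$. By periodicity, the long-run average of $\int h$ over the pieces is $3L_n\delta_n$. So we can choose pieces $I_n$ with $\int_{I_n}h\to0$. Divide $I_n$ into three consecutive parts, each with $\int w=L_n$. Each part lasts at least $(L_n-o(1))/R$. Since $|w'|\le\bar r$, we have $|w|\le R+1$ on $I_n$ for large $n$. By the Sobolev inequality on unit intervals, $p$ and $p'$ tend to zero uniformly on $I_n$. Hence $(s,v)$ is bounded on $I_n$, uniformly in $n$.

\textit{Slow motion covers little distance.} Let $|s_0|<1$ and set $d:=1-|s_0|$, $\|v\|:=|v_1|+|v_2|$ and $H_0:=H(s-s_0,v)$. Since $\Delta<1$, we have $(r_i-1)v_i\le-|v_i|$. Thus
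\begin{align*}
H_0'&=eu+2\zeta u^2-s_0u+\textstyle\sum_i(r_i-1)v_i\\
&\le e^2/4+(2\zeta+1)\|v\|^2-d\|v\| .
\end{align*}
Consequently,
\begin{equation}
H_0'+\frac d2\|v\|\le\frac{e^2}4\quad\text{where}\quad\|v\|\le\frac{d}{4\zeta+2}.
\label{eq:slow}
\end{equation}
Take $s_0=0$. For large $n$, the middle part of $I_n$ contains a time $t_n$ with $\|v(t_n)\|\ge1/(4\zeta+2)$, since otherwise \eqref{eq:slow} would bound $L_n$.

\textit{The limit.} Shift time so that $t_n=0$. The intervals $I_n$ then exhaust $\mathbb R$, and $v'$ is bounded in $L^2$ on compact sets. Along a subsequence, $(s,v)$ converges locally uniformly and $r$ converges weakly. The limit is bounded and solves \eqref{eq:two} with $e=0$, $v\ge0$ and $0\le r_i\le\bar r$, and $r_i=0$ where $v_i>0$. So it is an admissible matched motion. It has $v(0)\ne0$, so it is not constant, because the only constant motions are states of rest.

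Suppose that the limit is at rest at a time $t_1>0$, with $s=s_0$ and $|s_0|<1$. Then $H_0(t_1)\to0$ along the sequence. By \eqref{eq:slow} and continuity, $H_0=o(1)$ on all of $I_n\cap[t_1,\infty)$, and the integral of $\|v\|$ over this set is $o(1)$. But the integral of $w$ over this set is at least $L_n-O(1)$, a contradiction. \hfill$\blacksquare$

\end{document}
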